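\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}[#1]}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\underline{\it Proof:} }{\hfill$\square$\par\medskip}
\begin{document}

\title{Asymptotic fingerprinting capacity\\ for all alphabet sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\it
We determine the $q$-ary fingerprinting capacity, defined as the value of the mutual information game in the Restricted Digit Model, for large coalition size $c$ and an alphabet that may grow with $c$ at any speed. Boesten and \v{S}kori\'{c} obtained $(q-1)/(2c^2\ln q)$ for fixed $q$, assuming that the attack has a smooth limit.

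We prove, with no smoothness assumption, that the capacity equals $\Psi(\frac{q-1}{c})/(c\ln q)$ up to a factor $1+O(c^{-1/80})$, uniformly in $q\ge2$. The function $\Psi$ is the value of a variational problem for a single Poisson variable. It is asymptotic to $\lambda/2$ as $\lambda\to0$, and it agrees with $-\ln(1-e^{-1/\lambda})$ to all orders in $1/\lambda$ as $\lambda\to\infty$. For $\ln q\ge\kappa c+K_\kappa$, with any $\kappa>1/e$ and a suitable constant $K_\kappa$, we solve the game exactly. The constant $1/e$ is the best possible for this solution.}
\end{abstract}

\section{Introduction}

\subsection{Collusion resistance and the alphabet size}

A distributor who wants to trace leaked content gives each user a copy marked with a personal codeword over an alphabet of size $q$. A coalition of $c$ users can compare their copies and assemble a new one. In the Restricted Digit Model, the form of the Marking Assumption used here, each segment of the new copy must carry a symbol that some colluder received in that segment.

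Tardos \cite{Tardos} constructed binary codes of length proportional to $c^2$ by giving each segment its own random bias. \v{S}kori\'{c}, Katzenbeisser and Celik \cite{symmetric} carried the construction over to $q$-ary alphabets and found that larger alphabets give shorter codes. Our subject is the size of this gain, over the whole range of $q$.

\subsection{Related work: the capacity game}

The information-theoretic study of these codes \cite{ABD,Moulin,AmiriTardos,HM1} leads to a game in which the watermarker chooses a bias distribution and the coalition chooses an attack. The payoff is the mutual information, per colluder, between the coalition's symbols and its output. As in \cite{BS}, we call the value $C_c(q)$ of this game the capacity. All our results concern this value.

The binary asymptotics $1/(2c^2\ln2)$ are due to Amiri and Tardos \cite{AmiriTardos} and to Huang and Moulin \cite{HM1}. Boesten and \v{S}kori\'{c} \cite{BS} found
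\begin{equation}\label{eq:BS}
C_c(q)\sim\frac{q-1}{2c^2\ln q}\qquad(q\mbox{ fixed},\ c\to\infty)
\end{equation}
for attacks given by a twice differentiable function of the symbol frequencies. Huang and Moulin \cite{HM2} then showed that the Dirichlet distribution with parameter $\frac12$ and the interleaving attack form a saddle point of the limiting game. Oosterwijk, \v{S}kori\'{c} and Doumen \cite{OSD} gave a simple decoder that reaches (\ref{eq:BS}). Other attack models are treated in \cite{BS2,HM2}, and individual binary attacks in \cite{Laarhoven}.

These asymptotic results keep $q$ fixed. The Taylor expansion behind (\ref{eq:BS}) needs each symbol to be received many times, which is impossible once $q$ is comparable to $c$. Indeed the right-hand side of (\ref{eq:BS}) is unbounded in $q$, whereas $C_c(q)\le1/c$. We know of no earlier determination of the game value when $q$ is proportional to $c$.

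\subsection{Contributions and outline}

Our main result (Theorem~\ref{th:main}) is
\[
C_c(q)=\frac{1}{c\ln q}\,\Psi\Big(\frac{q-1}{c}\Big)\big(1+O(c^{-1/80})\big)
\qquad\mbox{uniformly in }q\ge2,
\]
where the game is played over all attacks of the model and $\Psi$ is defined in (\ref{eq:Psi}). Formula (\ref{eq:BS}) corresponds to the slope of $\Psi$ at the origin. The proof supplies asymptotically optimal strategies for both players. We also find $\Psi$ in closed form to all orders at infinity (Theorem~\ref{th:ends}), and the exact capacity and a saddle point when $\ln q$ exceeds $(1/e+o(1))c$ (Theorem~\ref{th:exact}).

Several tools are borrowed. Poisson sampling, and priors with independent unnormalized coordinates, are standard in large-alphabet compression and estimation \cite{YangBarron,WuYang}. Adding weight near the boundary of the Dirichlet$(\frac12)$ prior is an idea from universal coding \cite{XieBarron}. The attack in Section~\ref{sec:finite} combines the square-root variables of \cite{BS} with a shift of the type introduced by Anscombe \cite{Anscombe}.

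Section~\ref{sec:prelim} defines the game and collects some lemmas. Section~\ref{sec:finite} gives explicit bounds, which are tight for $q\ll c$ and $q\gg c$. Section~\ref{sec:single} studies $\Psi$, and Section~\ref{sec:solution} proves the main result. The exact solution is in Section~\ref{sec:exact}, followed by a discussion in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $c,q\ge2$, and information is measured in nats. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\vec u=(1/q,\dots,1/q)$, and $\KL$ is relative entropy. Constants in $O(\cdot)$ are absolute unless shown as a subscript. Whenever $c$ and $q$ are given we write $\lambda=(q-1)/c$. For $\lambda>0$ we put
\[
\Psi_0(\lambda)\triangleq-\ln(1-e^{-1/\lambda})\ \ge\ \max(0,\ln\lambda).
\]
For $a,b\ge0$ and a random variable $Z\ge0$ with finite variance, let
\[
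d(a,b)\triangleq a\ln\frac ab-a+b,\qquad
\Ent Z\triangleq\E[Z\ln Z]-\E Z\,\ln\E Z=\E\,d(Z,\E Z),
\]
with $d(0,b)=b$. The function $d$ is nonnegative, jointly convex and homogeneous of degree one. Hence $\Ent$ is convex, homogeneous and subadditive. For $b>0$, Taylor's formula gives
\begin{equation}\label{eq:dint}
d(a,b)=(a-b)^2\int_0^1\frac{1-x}{b+x(a-b)}\rd x .
\end{equation}

\subsection{The code, the attack and the game}

In each segment a probability vector $\vec P$ on the alphabet is drawn from a distribution $F$. Given $\vec P=\vec p$, the colluders receive independent symbols $X_1,\dots,X_c$ with law $\vec p$. Their tally $\vec\Sigma$, where $\Sigma_\alpha$ counts the occurrences of $\alpha$, is multinomial. An attack $\vec\theta$ outputs $Y=y$ with probability $\theta_{y|\vec\sigma}$ when $\vec\Sigma=\vec\sigma$. The only restriction is that $\theta_{y|\vec\sigma}=0$ if $\sigma_y=0$. We define
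\begin{gather}
I(\vec p,\vec\theta)\triangleq I(Y;\vec\Sigma\mid\vec P=\vec p)=\sum_y\Ent\theta_{y|\vec\Sigma},\label{eq:payoff}\\
V(c,q)\triangleq\max_F\min_{\vec\theta}\E_F\,I(\vec P,\vec\theta),\qquad
C_c(q)\triangleq\frac{V(c,q)}{c\ln q}.\nonumber
\end{gather}
Lemma~\ref{lem:sion} below gives $V(c,q)=\min_{\vec\theta}\max_{\vec p}I(\vec p,\vec\theta)$, as noted in \cite{BS,HM1}.

\subsection{Useful lemmas}

\begin{lemma}[Sion \cite{Sion}]\label{lem:sion}
Let $\cal X,Y$ be convex subsets of topological vector spaces, with $\cal X$ compact. Let the real function $\Phi(x,y)$ be concave and continuous in $x$, and convex and continuous in $y$. Then $\max_x\inf_y\Phi=\inf_y\max_x\Phi$.
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $Z\ge0$ have positive mean and finite variance.

(a) If $U\ge0$ is bounded, and positive wherever $Z$ is, then $\Ent Z\ge\E[Z\ln(U/\E U)]$. Equality holds only if $Z$ is a constant multiple of $U$.

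(b) Let $Z_L=\min(Z,L)$ for $L>0$, and let $t$ be real. The ratio $L/\E Z_L$ is at least $1$ and nondecreasing in $L$. The function $L\mapsto\Ent Z_L-t\,\E Z_L$ is locally Lipschitz, with derivative
\[
\prob{Z>L}\,\big(\ln(L/\E Z_L)-t\big)
\]
almost everywhere. In particular $\Ent Z_L\le\Ent Z$.
\end{lemma}
\begin{pf}
Part (a) is Gibbs' inequality for the densities $Z/\E Z$ and $U/\E U$. For (b), note that $\E Z_L/L=\E\min(Z/L,1)$, and that $\E\varphi(Z_L)$ has derivative $\varphi'(L)\prob{Z>L}$ for $\varphi(x)=x$ and $\varphi(x)=x\ln x$. The last claim follows by taking $t=0$ and letting $L\to\infty$.
\end{pf}

\begin{lemma}\label{lem:weights}
Let $Z$ be discrete and $\prob{Y=y\mid Z}=a_y(Z)/A(Z)$, where $A=\sum_ya_y\ge A_0>0$. For every nonzero vector $\vec b\ge0$,
\[
I(Y;Z)\le\frac1{A_0}\sum_y\E\,d(a_y(Z),b_y).
\]
\end{lemma}
\begin{pf}
Let $B=\sum_yb_y$. Then $I(Y;Z)\le\E\KL(\vec a/A\,\|\,\vec b/B)$, and this relative entropy equals $[\sum_yd(a_y,b_y)-d(A,B)]/A$.
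\end{pf}

\section{Analysis of the finite game}\label{sec:finite}

\begin{theorem}\label{th:finite}
For all $c,q\ge2$,
\begin{align}
\Psi_0(\lambda)&\le V(c,q)\le\ln(1+\lambda),\label{eq:large}\\
\frac{\ln(1+\lambda/2)}{1+\lambda^{1/4}}&\le V(c,q)\le\frac\lambda2\big(\sqrt{1+18\lambda}+\sqrt{18\lambda}\big)^2.\label{eq:small}
\end{align}
\end{theorem}
The bounds (\ref{eq:large}) are elementary. The upper one comes from the interleaving attack, which was used for the same purpose in \cite{HM1}.

\begin{pf}
{\it The bounds (\ref{eq:large}).} Take $\vec p=\vec u$ and apply Lemma~\ref{lem:ent}(a) to each term of (\ref{eq:payoff}), with $U=\ind_{\Sigma_y\ge1}$. Every attack has $I(\vec u,\vec\theta)\ge-\ln(1-(1-1/q)^c)$, and $(1-1/q)^c\ge e^{-1/\lambda}$. For the interleaving attack $\theta_{y|\vec\sigma}=\sigma_y/c$, Jensen's inequality gives
\[
I(\vec p,\vec\theta)=\E\ln\frac{\Sigma_Y}{cp_Y}\le\ln\sum_{y:\,p_y>0}\frac{\E\Sigma_y^2}{c^2p_y}\le\ln(1+\lambda).
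\]

{\it The lower bound in (\ref{eq:small}).} Write $(a)_k=a(a+1)\cdots(a+k-1)$. Draw $\vec a\in\{\frac14,\frac12\}^q$ with probability proportional to $(A)_c$, where $A=\sum_\alpha a_\alpha$. Then draw $\vec P$ from the Dirichlet distribution with parameter $\vec a$. We have
\[
\prob{\vec\Sigma=\vec\sigma\mid\vec a}=\binom c{\vec\sigma}\frac{\prod_\alpha(a_\alpha)_{\sigma_\alpha}}{(A)_c},
\qquad
\E[\ln P_y\mid\vec\sigma,\vec a]=\psi(\sigma_y+a_y)-\psi(c+A),
\]
with $\psi$ the digamma function. So, given $\vec\sigma$, the $a_\alpha$ are independent, with probabilities proportional to $(a_\alpha)_{\sigma_\alpha}$. Moreover $Y$ is independent of $(\vec a,\vec P)$ given $\vec\Sigma$. Lemma~\ref{lem:ent}(a) with $U=\Sigma_y$ therefore gives, for every attack,
\begin{equation}\label{eq:two}
\E_FI(\vec P,\vec\theta)\ge\E[\ln\Sigma_Y-\psi(\Sigma_Y+a_Y)]+\E[\psi(c+A)-\ln c].
\end{equation}
We use the standard bounds $\psi'(x)\ge1/x$ and $0\le\psi(x+\frac12)-\ln x\le1/(24x^2)$ for $x>0$. (The latter difference is the Laplace transform of $1/z-1/(2\sinh(z/2))$, which lies in $[0,z/24]$.) For $k\ge1$ we obtain
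\[
\ln k-\psi(k+\tfrac12)\ge-\frac1{24k^2},\qquad
\ln k-\psi(k+\tfrac14)\ge\frac1{4k+2}-\frac1{24k^2}\ge\frac1{8k}.
\]
Also $(\frac12)_k/(\frac14)_k\le2\prod_{i=1}^{k-1}\frac{i+1}i=2k$. Since $\Sigma_Y\ge1$ and $\frac1{8k}>\frac{2k}{24k^2}$, the first expectation in (\ref{eq:two}) is nonnegative.

Given the other coordinates of $\vec a$, the odds of $a_1=\frac14$ against $a_1=\frac12$ are at most
\[
\prod_{i=0}^{c-1}\Big(1-\frac1{4(q/2+i)}\Big)\le(1+2c/q)^{-1/4}\le\lambda^{1/4}.
\]
Hence $\E[2A-1]=q-1-\frac q2\prob{a_1=\frac14}\ge(q-1)/(1+\lambda^{1/4})$. As $0\le2A-1\le q-1$, concavity gives
\[
\psi(c+A)-\ln c\ge\ln\Big(1+\frac{2A-1}{2c}\Big)\ge\frac{2A-1}{q-1}\ln(1+\lambda/2).
\]
Taking expectations proves the bound.

{\it The upper bound in (\ref{eq:small}).} Let $w(x)=(\sqrt{x+9}-3)^2$ and $\theta_{y|\vec\sigma}=w(\sigma_y)/\sum_\alpha w(\sigma_\alpha)$. Since $w$ is convex and $q/c\le2\lambda$,
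\[
\sum_\alpha w(\sigma_\alpha)\ge q\,w(c/q)\ge c\,\big(\sqrt{1+18\lambda}+\sqrt{18\lambda}\big)^{-2}.
\]
In Appendix~\ref{app:binomial} we show that
\begin{equation}\label{eq:binomial}
\E\,d\big(w(\Sigma_y),w(cp_y)\big)\le(1-p_y)/2.
\end{equation}
These bounds sum to $(q-1)/2$. Now apply Lemma~\ref{lem:weights} with $b_y=w(cp_y)$.
\end{pf}

\section{Analysis of the single-symbol game}\label{sec:single}

\subsection{Definition of $\Psi$}

When $q$ is comparable to $c$, the tallies resemble independent Poisson variables. This suggests a game in which the watermarker chooses the distribution of one Poisson mean, and the coalition chooses a weight for each possible count.

Let $\cal W$ be the cone of bounded functions $w:\{0,1,2,\dots\}\to[0,\infty)$ with $w(0)=0$. For $N$ Poisson with mean $\mu\ge0$, put
\[
f_w(\mu)\triangleq\E\,w(N),\qquad h_w(\mu)\triangleq\Ent w(N).
\]
For probability measures $\nu$ on $[0,\infty)$ with finite positive mean, and for $\lambda>0$, define
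\begin{equation}\label{eq:Psi}
J(\nu)\triangleq\inf_{w\in{\cal W},\,w\ne0}\frac{\int h_w\rd\nu}{\int f_w\rd\nu},
\qquad
\Psi(\lambda)\triangleq\sup\Big\{J(\nu):\int\mu\rd\nu(\mu)=\frac1\lambda\Big\}.
\end{equation}
Mixing $\nu$ with an atom at $0$ lowers its mean and leaves $J$ unchanged. Thus $\Psi$ is nondecreasing.

\subsection{Bounds and continuity}

We use two kinds of test weights. The weight $\ind_{k\ge1}$ has $f_w=s$ and $h_w=-s\ln s$, where
\[
s(\mu)\triangleq1-e^{-\mu}.
\]
The weight $w(k)=k(k-1)\cdots(k-j+1)$, for $j\ge1$, satisfies $\E[w(N)\varphi(N)]=\mu^j\E\varphi(N+j)$. Therefore
\begin{equation}\label{eq:falling}
f_w=\mu^j,\qquad
h_w=\mu^j\sum_{i=1}^j\E\ln\frac{N+i}\mu\le\mu^j\sum_{i=1}^j\ln\Big(1+\frac i\mu\Big)\le\binom{j+1}2\mu^{j-1}.
\end{equation}
Although this weight is unbounded, it obeys $J(\nu)\int f_w\rd\nu\le\int h_w\rd\nu$, by truncation, Lemma~\ref{lem:ent}(b) and monotone convergence. Hence
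\begin{equation}\label{eq:moments}
J(\nu)\int\mu^j\rd\nu\le\binom{j+1}2\int\mu^{j-1}\rd\nu .
\end{equation}
In particular all moments of $\nu$ are finite if $J(\nu)>0$.

\begin{lemma}\label{lem:cont}
We have $\Psi_0(\lambda)\le\Psi(\lambda)\le\ln(1+\lambda)$. For $0<\eps\le\frac14$ and $\lambda'=(1+\eps)\lambda$,
\[
0\le\Psi(\lambda')-\Psi(\lambda)\le\sqrt\eps\,\max\{3,\Psi(\lambda')\}.
\]
\end{lemma}
\begin{pf}
For the lower bound, take $\nu$ to be the atom at $1/\lambda$ and use Lemma~\ref{lem:ent}(a) with $U=\ind_{N\ge1}$. For the upper bound, use (\ref{eq:falling}) with $j=1$ and the concavity of $\mu\ln(1+1/\mu)$.

Now let $\nu$ have mean $m=1/\lambda'$, and put $\Delta=\int(1-\mu/m)_+\rd\nu$. Suppose first that $\Delta\ge\sqrt\eps$. Multiply $\nu$ by $1-\sqrt\eps$ on $[0,m]$ and normalize, obtaining $\nu'$. Then $\int(\mu-m)\rd\nu'\ge\sqrt\eps\,m\Delta\ge\eps m$, so $\nu'$ has mean at least $1/\lambda$. Thus
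\[
\Psi(\lambda)\ge J(\nu')\ge(1-\sqrt\eps)J(\nu).
\]
Suppose instead that $\Delta<\sqrt\eps$. The weight $\ind_{k\ge1}$ and Jensen's inequality give $J(\nu)\le-\ln\int s\rd\nu$. As $s$ is increasing and concave, $s(\mu)\ge s(m)\min(1,\mu/m)$ and $s(m)\ge s(1/\lambda)/(1+\eps)$. Hence
\[
J(\nu)\le\Psi_0(\lambda)+\ln(1+\eps)-\ln(1-\Delta)\le\Psi(\lambda)+3\sqrt\eps .
\]
Taking the supremum over $\nu$ completes the proof.
\end{pf}

\subsection{One weight function for all means}

The coalition does not know the biases, so it needs a single weight function that works for all relevant $\mu$. Duality provides one, but gives no control of its size, and a few very large weights could dominate the output. The next lemma removes this difficulty.

\begin{lemma}\label{lem:dual}
Let $m,n>0$, $0<\eps\le\frac14$, $t=\Psi(1/m)+\eps$ and $L=e^t\eps^{-3}$. There is a $w_0\in\cal W$ with $w_0\le L$ such that $w(k)=w_0(k)+\eps k(k-1)$ satisfies
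\[
h_w(\mu)-(t+\eps)f_w(\mu)\le m-(1-3\eps)\mu\qquad\mbox{for }0\le\mu\le n .
\]
\end{lemma}
\begin{pf}
Let $\Phi(\nu,v)=\int(\mu+h_v-tf_v)\rd\nu$. This is affine and weakly continuous on the compact set of probability measures $\nu$ on $[0,n]$. It is convex in $v\in\cal W$ and continuous for the supremum norm.

If $\nu$ has mean at least $m$, then $J(\nu)<t$, so $\inf_v\Phi=-\infty$ by homogeneity. Otherwise $\Phi(\nu,0)<m$. Thus $\max_\nu\inf_v\Phi<m$. By Lemma~\ref{lem:sion}, some $v\in\cal W$ has $h_v-tf_v\le m-\mu$ throughout $[0,n]$.

Put $w_0=\min(v,L)$ and fix $\mu\in[0,n]$. If $f_{w_0}\le e^{-t}L$, the derivative in Lemma~\ref{lem:ent}(b) is nonnegative at every truncation level above $L$. Hence
\[
h_{w_0}-tf_{w_0}\le h_v-tf_v\le m-\mu .
\]
(The first inequality is trivial when $f_{w_0}=0$.) If $f_{w_0}>e^{-t}L$, then $h_{w_0}\le f_{w_0}\ln(L/f_{w_0})\le tf_{w_0}$, and so $h_{w_0}-(t+\eps)f_{w_0}\le-\eps e^{-t}L=-\eps^{-2}$. In both cases
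\[
h_{w_0}-(t+\eps)f_{w_0}\le m-\min(\mu,\eps^{-2}).
\]
By subadditivity and (\ref{eq:falling}) with $j=2$, adding $\eps k(k-1)$ to the weight adds at most $3\eps\mu-\eps^2\mu^2$ to the left-hand side. Finally $\min(\mu,\eps^{-2})+\eps^2\mu^2\ge\mu$.
\end{pf}

\section{Asymptotic solution of the fingerprinting game}\label{sec:solution}

We first treat the range
\begin{equation}\label{eq:range}
c^{-1/20}\le\lambda\le c^{1/20},
\end{equation}
giving a strategy for each player in turn. In the next two proofs $c$ is large and $\eps=c^{-1/7}$. By Lemma~\ref{lem:cont}, in this range
\begin{equation}\label{eq:shift}
\Psi\big((1+O(\eps))\lambda\big)=\Psi(\lambda)+O(c^{-1/14}\ln c).
\end{equation}

\begin{theorem}\label{th:lower}
In the range (\ref{eq:range}) there is a bias distribution $F$ such that every attack satisfies
$\E_FI(\vec P,\vec\theta)\ge\Psi(\lambda)-O(c^{-1/14}\ln c)$.
\end{theorem}
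\begin{pf}
Choose $\nu$ with mean $m=(1+\eps)/\lambda$ and $t\triangleq J(\nu)\ge\Psi(1/m)-\eps$. By (\ref{eq:shift}) it suffices to guarantee the payoff $t-O(\eps)$. We may therefore assume $t\ge\eps$.

Draw $\mu_1,\dots,\mu_q$ independently from $\nu$. Given $\vec\mu$, take $N_\alpha$ copies of each symbol $\alpha$, where the $N_\alpha$ are independent Poisson variables with means $\mu_\alpha$. Let $\cal A$ be the event $\sum_\alpha N_\alpha\ge c$, and put $a=\prob{{\cal A}\mid\vec\mu}$ and $\bar a=\prob{\cal A}$. We have $(1+\eps)c\le qm=O(c)$, and $\Var N_\alpha\le m+3m/t$ by (\ref{eq:moments}). Chebyshev's inequality gives $1-\bar a=O(\eps^{-3}/c)=O(\eps)$.

Let $F$ be the law of $\vec P=\vec\mu/\sum_\alpha\mu_\alpha$ conditional on $\cal A$. On $\cal A$, select $c$ of the copies uniformly without replacement and call their tally $\vec\Sigma$. Given $\vec\mu$ and $\cal A$, this tally is multinomial with parameters $c$ and $\vec P$.

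Fix an attack, and let $Z_y=\theta_{y|\vec\Sigma}$ on $\cal A$ and $Z_y=0$ elsewhere. Then
\begin{equation}\label{eq:cond}
\sum_y\Ent(Z_y\mid\vec\mu)=aI(\vec P,\vec\theta)-a\ln a\le aI(\vec P,\vec\theta)+1-a,
\end{equation}
where $aI$ is read as $0$ if $\vec\mu=0$.

Define $w_y(k)=\E[Z_y\mid N_y=k]$. The Marking Assumption gives $w_y(0)=0$, so $w_y\in\cal W$. The pairs $(\mu_\alpha,N_\alpha)$ are independent, and $Z_y$ depends only on $\vec N$ and the random selection. Thus the conditional expectations of $Z_y$ and of $\E[Z_y\mid\vec\mu]$, given $(\mu_y,N_y)$, are $w_y(N_y)$ and $f_{w_y}(\mu_y)$ respectively. By the joint convexity of $d$,
\[
\E\Ent(Z_y\mid\vec\mu)=\E\,d\big(Z_y,\E[Z_y\mid\vec\mu]\big)\ge\int h_{w_y}\rd\nu\ge t\int f_{w_y}\rd\nu=t\,\E Z_y .
\]
Sum over $y$, use $\sum_y\E Z_y=\bar a$, and compare with the expectation of (\ref{eq:cond}). This gives $\E_FI(\vec P,\vec\theta)\ge t-(1-\bar a)/\bar a=t-O(\eps)$.
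\end{pf}

\begin{theorem}\label{th:upper}
In the range (\ref{eq:range}) there is an attack $\vec\theta$ such that every $\vec p$ satisfies
$I(\vec p,\vec\theta)\le\Psi(\lambda)+O(c^{-1/14}\ln c)$.
\end{theorem}
\begin{pf}
Take $t,L,w$ from Lemma~\ref{lem:dual} with $n=(1-\eps)c$ and $m=(1-4\eps)n/q$. Then $1/m=(1+O(\eps))\lambda$, and Lemma~\ref{lem:cont} gives $e^t=O(c^{1/20})$.

For the analysis, extend $X_1,\dots,X_c$ to an infinite independent sequence with law $\vec p$. The colluders draw an independent Poisson variable $R$ with mean $n$. Let $\vec N$ be the tally of $X_1,\dots,X_R$, and let $W=\sum_\alpha w(N_\alpha)$. If $R\le c$ and $W>0$, they output $y$ with probability $w(N_y)/W$. Otherwise they output $X_1$. Given $\vec\Sigma$, the order of $X_1,\dots,X_c$ is uniform, so this defines an attack $\vec\theta$ that does not depend on $\vec p$. It is admissible because $w(0)=0$.

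Fix $\vec p$. The $N_\alpha$ are independent Poisson variables with means $\mu_\alpha=np_\alpha\le n$. Put $S=\E W$. Summing Lemma~\ref{lem:dual} over the alphabet gives $\sum_\alpha h_w(\mu_\alpha)-(t+\eps)S\le-\eps n$. Consequently
\begin{equation}\label{eq:sum}
\sum_\alpha h_w(\mu_\alpha)\le(t+\eps)S,\qquad S\ge\frac{\eps n}{t+\eps}.
\end{equation}

Next we show that $W$ is concentrated. We have $\Var w_0(N_\alpha)\le Lf_{w_0}(\mu_\alpha)$ and $\Var[N_\alpha(N_\alpha-1)]=4\mu_\alpha^3+2\mu_\alpha^2$. Also $\sum_\alpha\mu_\alpha^2\le S/\eps$, whence $\sum_\alpha\mu_\alpha^3\le(S/\eps)^{3/2}$. Therefore
\[
\Var W\le2LS+2\eps^2\big(4(S/\eps)^{3/2}+2S/\eps\big)\le3LS+8S^{3/2}.
\]
Let $\cal G$ be the event that $R\le c$ and $W\ge(1-\eps)S$, and let $\delta=1-\prob{\cal G}$. By Chebyshev's inequality and (\ref{eq:sum}),
\[
\delta\le\frac1{\eps^2c}+\frac{3L}{\eps^2S}+\frac8{\eps^2\sqrt S}=O(c^{1/20-1/7}\ln c)=O(c^{-1/11}).
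\]

The variable $Z=(X_1,\dots,X_c,R,\vec N)$ determines $\vec\Sigma$ and $\ind_{\cal G}$. With $H_2$ the binary entropy, the chain rule gives
\[
I(\vec p,\vec\theta)\le I(Y;Z)\le H_2(\delta)+\delta\ln q+\prob{\cal G}\,I(Y;Z\mid{\cal G}).
\]
Apply Lemma~\ref{lem:weights} conditionally on $\cal G$, with $b_y=f_w(\mu_y)$ and $A_0=(1-\eps)S$. Since $d\ge0$, the last term is at most
\[
\frac{\sum_yh_w(\mu_y)}{(1-\eps)S}\le\frac{t+\eps}{1-\eps}.
\]
Thus $I(\vec p,\vec\theta)\le\Psi(1/m)+O(c^{-1/11}\ln c)$, and (\ref{eq:shift}) finishes the proof.
\end{pf}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that for all $c,q\ge2$,
\begin{equation}\label{eq:main}
|V(c,q)-\Psi(\lambda)|\le Kc^{-1/80}\min(1,\lambda).
\end{equation}
Consequently, uniformly in $q\ge2$,
\[
C_c(q)=\frac1{c\ln q}\,\Psi\Big(\frac{q-1}c\Big)\big(1+O(c^{-1/80})\big).
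\]
\end{theorem}
\begin{pf}
By (\ref{eq:large}) and Lemma~\ref{lem:cont}, both $V(c,q)$ and $\Psi(\lambda)$ lie in $[\Psi_0(\lambda),\ln(1+\lambda)]$. This interval has length at most $\min(\lambda,1/\lambda)$. That proves (\ref{eq:main}) for bounded $c$, and also for $\lambda>c^{1/20}$.

In the range (\ref{eq:range}), Theorems~\ref{th:lower} and~\ref{th:upper} bound the difference by $O(c^{-1/14}\ln c)$. This suffices, because there $c^{-1/80}\min(1,\lambda)\ge c^{-1/16}$.

Since $\Psi$ is continuous, it follows that $V(c,q)\to\Psi(x)$ whenever $c\to\infty$ and $(q-1)/c\to x\in(0,\infty)$. Passing to this limit in (\ref{eq:small}) shows that $\Psi(\lambda)$ obeys the same two bounds as $V(c,q)$, for every $\lambda>0$. For $\lambda\le1$ both bounds are $\lambda/2+O(\lambda^{5/4})$, which proves (\ref{eq:main}) for $\lambda<c^{-1/20}$.

Finally, that lower bound on $\Psi$ and monotonicity give $\min(1,\lambda)=O(\Psi(\lambda))$. This yields the relative error.
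\end{pf}

\begin{theorem}\label{th:ends}
As $\lambda\to0$ we have $\Psi(\lambda)=\lambda/2+O(\lambda^{5/4})$. As $\lambda\to\infty$ we have, for every fixed $r$,
\[
\Psi(\lambda)=-\ln(1-e^{-1/\lambda})+O_r(\lambda^{-r}).
\]
\end{theorem}
\begin{pf}
The first statement was obtained in the preceding proof. The second is proved in Appendix~\ref{app:ends}.
\end{pf}

\section{Exact solution for very large alphabets}\label{sec:exact}

Let $D$ be the number of distinct symbols received by the coalition, and put $g(\vec p)=\E[\ln D\mid\vec P=\vec p]$. The Random Symbol attack (see \cite{Simone}) outputs each received symbol with probability $1/D$. We denote it by $\vec\theta^{\rm rs}$.

\begin{theorem}\label{th:exact}
For every $\kappa>1/e$ there is a constant $K_\kappa$ with the following property. If $c\ge2$ and $\ln q\ge\kappa c+K_\kappa$, then the uniform bias $\vec u$ and the Random Symbol attack form a saddle point, and
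\begin{equation}\label{eq:exact}
C_c(q)=\frac1c\Big(1-\E[\log_qD\mid\vec P=\vec u]\Big).
\end{equation}
For fixed $\kappa<1/e$, all sufficiently large $c$, and $c^3\le q\le e^{\kappa c}$, the capacity is strictly larger than the right-hand side of (\ref{eq:exact}).
\end{theorem}
\begin{pf}
At $\vec p=\vec u$ the variable $U=\theta^{\rm rs}_{y|\vec\Sigma}$ has mean $1/q$. Lemma~\ref{lem:ent}(a) gives $I(\vec u,\vec\theta)\ge\ln q-g(\vec u)$ for every attack. Equality forces $\theta_{y|\cdot}$ to be a multiple of $\theta^{\rm rs}_{y|\cdot}$, and the tally with $\sigma_y=c$ shows that the multiple is $1$. So $\vec\theta^{\rm rs}$ is the unique best reply to $\vec u$.

Under $\vec\theta^{\rm rs}$ and bias $\vec p$, the output has law $\tau_\alpha=\E[\ind_{\Sigma_\alpha\ge1}/D]$, and the payoff is $\ln q-\KL(\vec\tau\|\vec u)-g(\vec p)$. Since $V=\min_{\vec\theta}\max_{\vec p}I$, formula (\ref{eq:exact}) and the saddle point property are each equivalent to
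\begin{equation}\label{eq:goal}
g(\vec u)-g(\vec p)\le\KL(\vec\tau\|\vec u)\qquad\mbox{for all }\vec p.
\end{equation}
Note that $\KL(\vec\tau\|\vec u)=\sum_\alpha d(\tau_\alpha,1/q)$. Given $\kappa>1/e$, fix $M\ge2$ with $(1+2/M)/e<\kappa$.

{\it Case 1: some coordinate, say $p_1$, exceeds $M/c$.} Then $\prob{\Sigma_1=1}\ge M\prob{\Sigma_1=0}$. In a sample conditioned on $\Sigma_1=0$, replace a random entry by the symbol $1$. This produces a sample conditioned on $\Sigma_1=1$, and it at most doubles $D$. Hence
\[
\tau_1\ge\frac M2\,\E[\ind_{\Sigma_1=0}/D]=\frac M2\big(\E[1/D]-\tau_1\big),
\]
which is also trivially true if $p_1=1$. So $\E[1/D]\le(1+2/M)\tau_1$, and in particular $\tau_1\ge1/(2c)$. Using $\ln x\le x/e$ we get
\[
g(\vec u)-g(\vec p)\le\E\ln\frac cD\le\Big(1+\frac2M\Big)\frac ce\,\tau_1,
\qquad
\KL(\vec\tau\|\vec u)\ge d(\tau_1,1/q)\ge\tau_1\ln\frac q{2ec}.
\]
This proves (\ref{eq:goal}) in Case 1, provided $K_\kappa$ is large enough.

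{\it Case 2: all $p_\alpha\le M/c$.} Put $\vec z=\vec p-\vec u$. Every vector $\vec u+x\vec z$ with $0\le x\le1$ also has coordinates at most $M/c$. Let a sample of size $l$ from such a vector have tally $\vec N$ and $D_l$ distinct symbols. By Cauchy--Schwarz,
\begin{equation}\label{eq:invD}
\E[1/D_l]\le l^{-2}\sum_\alpha\E N_\alpha^2\le\frac1l+\frac Mc .
\end{equation}
Let $\phi(x)=g(\vec u+x\vec z)$. Symmetry and $\sum_\alpha z_\alpha=0$ give $\phi'(0)=0$. Differentiating the product measure twice gives
\[
\phi''(x)=c(c-1)\,\E\sum_{\alpha,\beta}z_\alpha z_\beta\ln|{\cal S}\cup\{\alpha,\beta\}|,
\]
where $\cal S$ is the set of symbols in a sample of size $c-2$ from $\vec u+x\vec z$. With $j=|{\cal S}|$, the inner sum equals
\[
-\Big(\sum_{\alpha\in\cal S}z_\alpha\Big)^2\ln\Big(1+\frac1{j(j+2)}\Big)-\sum_{\alpha\notin\cal S}z_\alpha^2\,\ln\Big(1+\frac1{j+1}\Big),
\]
the first term being absent if $j=0$. By Cauchy--Schwarz this is at least $-\|\vec z\|^2/(j+1)$. Adding one entry to the sample gives $D_{c-1}\le j+1$, so (\ref{eq:invD}) yields $\phi''\ge-(M+1)c\|\vec z\|^2$. Therefore
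\begin{equation}\label{eq:gain}
g(\vec u)-g(\vec p)\le\tfrac12(M+1)c\,\|\vec z\|^2.
\end{equation}

Now let $p_\alpha>p_\beta$. Pair each tally that contains $\alpha$ but not $\beta$ with the tally obtained by exchanging these symbols. The first is at least as likely as the second, and both have the same $D\le c$. Hence
\[
\tau_\alpha-\tau_\beta\ge\frac{(1-p_\beta)^c-(1-p_\alpha)^c}c=\int_{p_\beta}^{p_\alpha}(1-x)^{c-1}\rd x\ge4^{-M}(p_\alpha-p_\beta).
\]
In the last step the integrand is convex, the midpoint is at most $\min(\frac12,M/c)$, and $1-x\ge4^{-x}$ on $[0,\frac12]$. Squaring and summing over pairs gives $\|\vec\tau-\vec u\|^2\ge16^{-M}\|\vec z\|^2$.

By (\ref{eq:invD}), every $\tau_\alpha$ is at most $b=(M+1)/c$, and $b>1/q$. The integral in (\ref{eq:dint}) decreases in $a$, so
\[
\KL(\vec\tau\|\vec u)\ge\frac{d(b,1/q)}{b^2}\,\|\vec\tau-\vec u\|^2\ge\frac{c\ln(q/c)}{M+1}\,16^{-M}\|\vec z\|^2 .
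\]
Together with (\ref{eq:gain}) this proves (\ref{eq:goal}) once $\ln(q/c)\ge16^M(M+1)^2$. That again holds if $K_\kappa$ is large enough.

{\it Sharpness.} Let $\kappa<1/e$ and $c^3\le q\le e^{\kappa c}$. Take $p_1=1-1/e$ and all other coordinates equal. Then $B=c-\Sigma_1$ is binomial with parameters $c$ and $1/e$, and $D\le1+B$. Thus $g(\vec p)\le\ln(1+c/e)$. Under $\vec u$ all $c$ symbols differ with probability at least $1-c^2/q$, so $g(\vec u)\ge(1-c^2/q)\ln c$. The left-hand side of (\ref{eq:goal}) is therefore at least $1-o(1)$.

Under $\vec p$, a symbol other than $1$ is repeated with probability at most $c^2/q$. Hence $\tau_1\le\E[1/(1+B)]+c^2/q\le e/c+c^2/q$. The other $\tau_\alpha$ are equal, so
\[
\KL(\vec\tau\|\vec u)\le\tau_1\ln q+\ln\frac q{q-1}\le e\kappa+o(1).
\]
Thus (\ref{eq:goal}) fails for large $c$.
\end{pf}

\section{Discussion}\label{sec:discussion}

Measured in nats per segment, the capacity is asymptotically $\Psi(\lambda)/c$. The benefit of a larger alphabet therefore depends on the ratio of $q$ to $c$.
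\begin{itemize}
\item For $q=o(c)$ the benefit is linear in $q-1$. Formula (\ref{eq:BS}) holds throughout this range, with all attacks allowed.
\item For $q/c\to\lambda\in(0,\infty)$ we have $C_c(q)\sim\Psi(\lambda)/(c\ln c)$. Asymptotically the watermarker loses nothing by normalizing $q$ independent intensities. The coalition loses nothing by weighting each symbol according to its own count in a subsample.
\item For $q/c\to\infty$ the benefit is only logarithmic. For example, $q\sim c^b$ with fixed $b>1$ gives $C_c(q)\sim(1-1/b)/c$.
\end{itemize}

We have no closed form for $\Psi$ at intermediate $\lambda$, where the strategies are built from near-optimal solutions of the single-symbol game. The exponent $1/80$ has not been optimized. Our results concern the joint payoff (\ref{eq:payoff}) in the Restricted Digit Model. The corresponding questions for simple decoders and for the Combined Digit Model are not addressed here.

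\begin{thebibliography}{99}

\bibitem{AmiriTardos} E.~Amiri and G.~Tardos. High rate fingerprinting codes and the fingerprinting capacity. In {\em SODA 2009}, pages 336--345.

\bibitem{Anscombe} F.J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. {\em Biometrika}, 35:246--254, 1948.

\bibitem{ABD} N.P. Anthapadmanabhan, A.~Barg, and I.~Dumer. On the fingerprinting capacity under the marking assumption. {\em IEEE Trans. Inf. Theory}, 54(6):2678--2689, 2008.

\bibitem{BS} D.~Boesten and B.~\v{S}kori\'{c}. Asymptotic fingerprinting capacity for non-binary alphabets. arXiv:1102.0445, 2011.

\bibitem{BS2} D.~Boesten and B.~\v{S}kori\'{c}. Asymptotic fingerprinting capacity in the Combined Digit Model. Cryptology ePrint Archive, 2012/184.

\bibitem{HM1} Y.-W. Huang and P.~Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. {\em IEEE Trans. Inf. Forensics and Security}, 7, 2012. arXiv:1011.1261.

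\bibitem{HM2} Y.-W. Huang and P.~Moulin. On fingerprinting capacity games for arbitrary alphabets and their asymptotics. In {\em ISIT 2012}. Extended version in {\em IEEE Trans. Inf. Forensics and Security}, 9, 2014.

\bibitem{Laarhoven} T.~Laarhoven. Asymptotics of fingerprinting and group testing: tight bounds from channel capacities. arXiv:1404.2576, 2014.

\bibitem{Moulin} P.~Moulin. Universal fingerprinting: capacity and random-coding exponents. arXiv:0801.3837, 2008.

\bibitem{OSD} J.-J. Oosterwijk, B.~\v{S}kori\'{c}, and J.~Doumen. A capacity-achieving simple decoder for bias-based traitor tracing schemes. {\em IEEE Trans. Inf. Theory}, 61, 2015.

\bibitem{Simone} A.~Simone and B.~\v{S}kori\'{c}. False positive probabilities in $q$-ary Tardos codes: comparison of attacks. Cryptology ePrint Archive, 2012/522.

\bibitem{Sion} M.~Sion. On general minimax theorems. {\em Pacific J. Math.}, 8(1):171--176, 1958.

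\bibitem{symmetric} B.~\v{S}kori\'{c}, S.~Katzenbeisser, and M.U. Celik. Symmetric Tardos fingerprinting codes for arbitrary alphabet sizes. {\em Designs, Codes and Cryptography}, 46(2):137--166, 2008.

\bibitem{Tardos} G.~Tardos. Optimal probabilistic fingerprint codes. In {\em STOC 2003}, pages 116--125.

\bibitem{WuYang} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. arXiv:1407.0381, 2014.

\bibitem{XieBarron} Q.~Xie and A.R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. {\em IEEE Trans. Inf. Theory}, 46(2):431--445, 2000.

\bibitem{YangBarron} X.~Yang and A.R. Barron. Large alphabet compression and predictive distributions through Poissonization and tilting. arXiv:1401.3760, 2014.

\end{thebibliography}

\appendix

\section{Proof of the binomial estimate (\ref{eq:binomial})}\label{app:binomial}

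Write $p=p_y$, $N=\Sigma_y$, $\mu=cp$, $v=\mu(1-p)$ and $\rho=\mu+9$. The case $p=0$ is trivial, so let $p>0$. The central moments of the binomial distribution satisfy
\[
\E(N-\mu)^2=v,\qquad|\E(N-\mu)^3|\le v,\qquad\E(N-\mu)^4\le3v^2+v\le3v\rho .
\]
For $b>0$ the function $a\mapsto d(a^2,b^2)$ has fourth derivative $-4/a^2<0$. Expanding at $a=b$ therefore gives
\[
d(a^2,b^2)\le2(a-b)^2+\frac{2(a-b)^3}{3b}\qquad(a\ge0).
\]
We apply this with $a=\sqrt{N+9}-3$ and $b=\sqrt\rho-3\ge\mu/(2\sqrt\rho)$. With $T=(N-\mu)/\rho\ge-1$ we have $a-b=\sqrt\rho\,(\sqrt{1+T}-1)\le\sqrt\rho\,T/2$. Cubing preserves this inequality, so
\[
\frac2{3b}\,\E(a-b)^3\le\frac2{3b}\cdot\frac v{8\rho^{3/2}}\le\frac{1-p}{6\rho}.
\]
For the quadratic term we use
\[
\sqrt{1+T}\ge1+\frac T2-\frac{T^2}8+\frac{T^3}{16}-\frac{5T^4}{16}.
\]
For $T\ge0$ this follows from Taylor's theorem. For $-1\le T\le0$ it follows from the binomial series, whose coefficients of order four and higher have absolute values summing to $5/16$. Thus
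\[
2\,\E(a-b)^2=2\rho\,\E\big[2+T-2\sqrt{1+T}\big]\le\rho\,\E\Big[\frac{T^2}2-\frac{T^3}4+\frac{5T^4}4\Big]\le\frac v{2\rho}+\frac{4v}{\rho^2}.
\]
The two contributions total at most $(1-p)(\mu/2+4+\frac16)/\rho\le(1-p)/2$.\hfill$\square$

\section{The function $\Psi$ for large $\lambda$}\label{app:ends}

Fix an integer $j\ge3$, and let $m=1/\lambda$ be small in terms of $j$. Put $t_0=\Psi_0(\lambda)$ and $s_0=s(m)=e^{-t_0}$. Since $\Psi\ge\Psi_0$ and $j$ is arbitrary, it suffices to show that $t-t_0=O_j(m^{j-2})$ for every $\nu$ with mean $m$ and $t\triangleq J(\nu)\ge t_0$. Note that $t\ge\ln\lambda$ is large.

The weight $\ind_{k\ge1}$ gives $t\int s\rd\nu\le-\int s\ln s\rd\nu$, that is,
\[
(t-t_0)\int s\rd\nu\le\int\big[s_0-s-d(s,s_0)\big]\rd\nu .
\]
Since $|s''|\le1$ and $\nu$ has mean $m$, we have $\int(s_0-s)\rd\nu\le\frac12\int(\mu-m)^2\rd\nu$. By (\ref{eq:moments}), $\int(j^2\mu^{j-1}-t\mu^j)\rd\nu\ge0$. Hence
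\[
(t-t_0)\int s\rd\nu\le\int G\rd\nu,\qquad
G(\mu)\triangleq\tfrac12(\mu-m)^2-d(s,s_0)+j^2\mu^{j-1}-t\mu^j .
\]
Choose $\mu_0\in(0,\frac15]$, depending only on $j$, such that $\frac12\mu^2+j^2\mu^{j-1}\le\frac12\mu$ on $[0,\mu_0]$. We bound $G$ on three intervals.
\begin{itemize}
\item On $[0,8m]$, formula (\ref{eq:dint}) gives
\[
d(s,s_0)\ge\frac{(s-s_0)^2}{16m}\ge\frac{e^{-16m}(\mu-m)^2}{16m}\ge\tfrac12(\mu-m)^2 .
\]
So $G\le j^2(8m)^{j-1}$.
\item On $[8m,\mu_0]$ we have $s\ge0.9\mu\ge7s_0$. Thus $d(s,s_0)\ge s(\ln7-1)\ge\mu/2$, and $G\le0$.
\item On $[\mu_0,\infty)$ we have $G\le\frac12\mu^2+j^2\mu^{j-1}-t\mu^j\le0$, because $t$ is large.
\end{itemize}
Finally, (\ref{eq:moments}) for the second moment gives $\int s\rd\nu\ge m-\frac12\int\mu^2\rd\nu\ge m(1-\frac3{2t})\ge m/2$. Therefore $t-t_0\le2j^2\,8^{j-1}m^{j-2}$.\hfill$\square$

\end{document}
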